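# The approximation threshold of the multiple probabilistic covering location problem with distance decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of the multiple probabilistic covering location problem (MPCLP). Here $K$ possibly co-located facilities are opened, and a parameter $\theta$ interpolates between independent and totally correlated coverage. The greedy algorithm has ratio $1-1/e$, which is optimal for arbitrary coverage probabilities. In the standard model, however, the probability falls linearly from $1$ to $0$ as a metric distance grows from $r$ to $R$. We show that, unless P = NP, the approximation threshold of this model is exactly
$$\theta\Big(1-\frac1e\Big)+(1-\theta)\,\frac{1-e^{-\rho}}{\rho},$$
where $\rho$ is the coverage probability at distance $R/3$. The same formula holds for concave decay functions. The algorithm solves a compact linear programming (LP) relaxation and rounds it in bundles found by local search on a quadratic potential. Moreover, we determine when the threshold improves if every customer is also a potential facility location. For linear decay and $\theta<1$, the ratio $1-1/e$ can be beaten if and only if $R>3r$ in general, and if and only if $R>2r$ when facilities can be opened at the customers.

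## 1 Introduction

The maximal covering location problem of Church and ReVelle (1974) asks for $K$ facilities that cover as much demand as possible. Gradual covering models replace its sharp coverage radius by two distances $r<R$ (Berman et al., 2003). A facility covers a customer with probability $1$ up to distance $r$ and with probability $0$ from distance $R$ on, and the probability decreases in between, usually linearly.

Several facilities may then contribute to one customer. Drezner and Drezner (2014) combined their contributions by giving weight $\theta$ to the largest individual probability and weight $1-\theta$ to the probability of coverage under independence. Berman et al. (2019) introduced the resulting location problem, in which several facilities may share a location. Following Wang et al. (2025), we call it the multiple probabilistic covering location problem (MPCLP).

The formulations and guarantees known for the MPCLP treat the probabilities as arbitrary numbers. In that generality the problem contains maximum coverage, so no ratio above $1-1/e$ is possible unless P = NP (Feige, 1998). The benchmark instances solved by Wang et al. (2025), on the other hand, are generated from a metric and the three parameters $(r,R,\theta)$. This raises a question: how well can the MPCLP be approximated for given $r$, $R$, and $\theta$, and which relaxation certifies the best possible ratio?

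### 1.1 Contributions and outline

Let $\phi(D)$ denote the coverage probability at distance $D$, and define
$$A(u):=\frac{1-e^{-u}}{u}=\int_0^1e^{-ut}\,dt,\qquad \alpha(\theta,u):=\theta A(1)+(1-\theta)A(u).$$
The function $A$ is strictly decreasing, convex, and $1$-Lipschitz on $[0,\infty)$. Our results hold for the linear decay and for the other concave decay functions defined in Section 2.1.

- We prove that the approximation threshold of the metric MPCLP is $\alpha(\theta,\phi(R/3))$. A deterministic polynomial-time algorithm comes within any $\epsilon>0$ of this ratio (Theorem 3.6), and exceeding it by any $\epsilon>0$ is NP-hard (Theorem 4.2). For linear decay with $r=\theta=0$, the guarantee rises from $0.6321$ to $0.7299$.
- We give a family of valid inequalities, called *linking inequalities*, in the variables of Wang et al. (2025). They yield a compact LP relaxation whose worst-case integrality ratio equals the threshold (Proposition 4.3).
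- We show that the threshold strictly increases when every customer is a potential facility location, provided that $\theta<1$ and $\phi(R/2)<1$. In all other cases it stays at $1-1/e$ (Theorem 5.3). In particular, $1-1/e$ can be beaten for all six parameter settings of the benchmark.

Section 2 defines the problem and its relaxation. Section 3 presents the algorithm, and Section 4 proves that its ratio is optimal. Section 5 treats facilities opened at customers, and Section 6 concludes.

### 1.2 Solution approaches

We first review work on the MPCLP. Berman et al. (2019) proved that the objective is monotone and submodular, so that the greedy algorithm has ratio $1-1/e$ (Nemhauser et al., 1978). To our knowledge, no better ratio was known for metric instances. Álvarez-Miranda and Sinnl (2019) developed an exact branch-and-cut method. Wang et al. (2025) improved it with a smaller formulation, enhanced outer-approximation inequalities, and lifted subadditive inequalities. He et al. (2026) obtained the greedy guarantee and its curvature refinement for related distance-decay models.

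Next, we review ratios above $1-1/e$ for coverage problems. When $\theta=0$ and all nonzero probabilities have one value $v$, the optimal ratio without co-location is $A(v)$ (Dudycz et al., 2020; Barman et al., 2021). Sviridenko et al. (2017) achieve $1-c/e-\epsilon$ for curvature $c$. Neither result improves the worst case in our setting, where the probabilities range over all of $[0,1]$ and the curvature can be $1$. We show that the ratio is governed by the probability at distance $R/3$, although larger probabilities occur.

Finally, we use several ideas from metric location theory. Opening at most one facility from each bundle of a fractional solution is standard (Chudak and Shmoys, 2003; Charikar and Li, 2012), as is pipage rounding (Ageev and Sviridenko, 2004). The new ingredient is the way in which the bundles are chosen and analyzed. Our hardness proof adapts the reduction of Guha and Khuller (1999). The question of Section 5 parallels the work of Anand and Lee (2024), who separated $k$-median from its supplier version for parameterized algorithms. Recent preprints address the thresholds of metric $k$-median (OpenAI, 2026) and facility location (Hajiaghayi et al., 2026). Those problems charge each customer its distance to the nearest facility, and we do not use these results.

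## 2 Problem formulation

In this section, we define the metric MPCLP and present its LP relaxation. For a nonnegative vector $x$, we call $|x|:=\sum_i x_i$ its *mass*. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

### 2.1 Problem definition

An instance consists of locations $\mathcal I$, customers $\mathcal J$ with demands $d_j>0$, probabilities $p_{ij}$, and an integer $K\ge1$. If $y_i$ denotes the number of facilities at location $i$, the problem is
$$\mathrm{OPT}:=\max_{y\in\mathbb Z_{\ge0}^{\mathcal I},\ |y|\le K}\ \sum_{j\in\mathcal J}d_j\Big(\theta\max_{i:\,y_i>0}p_{ij}+(1-\theta)\Big(1-\prod_{i\in\mathcal I}(1-p_{ij})^{y_i}\Big)\Big),\tag{MPCLP}$$
where $\theta\in[0,1]$, $0^0=1$, and an empty maximum is $0$.

A *concave decay function* is a non-increasing function $\phi:[0,\infty)\to[0,1]$ that is concave on $[0,R]$ and satisfies $\phi(0)=1$ and $\phi(R)=0$. An instance is *metric* if $\mathcal I$ and $\mathcal J$ lie in a metric space with distances $D$ and $p_{ij}=\phi(D_{ij})$. We put
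$$\rho:=\phi(R/3).$$
For the linear decay,
$$\phi(D)=\min\Big\{1,\frac{(R-D)^+}{R-r}\Big\},\qquad \rho=\min\Big\{1,\frac{2R}{3(R-r)}\Big\}.$$

Throughout, $\theta$ and $\phi$ are fixed, and $\theta$, $\phi(R/3)$, $\phi(R/2)$, and the input data are rational. As for the greedy algorithm, polynomial time means polynomial in the input length and $K$.

The algorithm of Section 3 uses the metric only through the following lemma.

**Lemma 2.1.** *We have $2/3\le\rho\le1$, and every metric instance satisfies*
$$p_{i'j}\ \ge\ p_{ij}+p_{ij'}+p_{i'j'}-3\rho\qquad\forall\ i,i'\in\mathcal I,\ \ j,j'\in\mathcal J.\tag{1}$$

*Proof.* Concavity gives $\rho\ge2/3$. If one of $D_{ij},D_{ij'},D_{i'j'}$ is at least $R$, then the right-hand side of (1) is at most $2-3\rho\le0$.

Otherwise, let $a$ be the mean of the three distances. By concavity, the right-hand side is at most $3(\phi(a)-\rho)$, which is nonpositive if $a\ge R/3$. If $a<R/3$, then the slope of $\phi$ over $[3a,R]$ is at most its slope over $[a,R/3]$, that is, $\phi(3a)\ge3(\phi(a)-\rho)$. The triangle inequality gives $p_{i'j}\ge\phi(3a)$. ∎

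### 2.2 An LP relaxation for (MPCLP)

We use the variables of Wang et al. (2025). The variable $z_i$ indicates whether $y_i>0$, and $\zeta_j$ and $\eta_j$ represent the correlated and the independent coverage of customer $j$. Let $\lambda_j(x):=\sum_ip_{ij}x_i$ and $\Lambda_j:=\{0,\frac12\}\cup\{p_{ij}:i\in\mathcal I\}$. The relaxation is
$$L:=\max\Big\{\sum_{j\in\mathcal J}d_j\big(\theta\zeta_j+(1-\theta)\eta_j\big):\ \text{(2a)–(2d)}\Big\},\tag{LP}$$
where, for all $i\in\mathcal I$ and $j\in\mathcal J$,
$$|y|=K,\qquad z_i\le y_i\le Kz_i,\qquad 0\le z_i\le1,\tag{2a}$$
$$0\le\zeta_j\le\eta_j\le1,\qquad \eta_j\le\lambda_j(y),\tag{2b}$$
$$\zeta_j\le\ell+\sum_{i\in\mathcal I}(p_{ij}-\ell)^+z_i\qquad\forall\ \ell\in\Lambda_j,\tag{2c}$$
$$2\eta_j\le\lambda_j(y)+\ell+\sum_{i\in\mathcal I}(p_{ij}-\ell)^+z_i\qquad\forall\ \ell\in\Lambda_j,\ \ell\ge\tfrac12.\tag{2d}$$

Constraints (2c) are due to Nemhauser and Wolsey (1981). We call (2d) *linking inequalities*, since they bound the independent coverage by means of the expression that (2c) uses for the correlated coverage. When a single customer is considered, we omit the index $j$.

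**Proposition 2.2.** $L\ge\mathrm{OPT}$.

*Proof.* Take an optimal solution $y$ with $|y|=K$, and give $z,\zeta,\eta$ their intended values. Constraints (2a) and (2b) are immediate. Moreover, $\max\{\zeta,\ell\}\le\ell+\sum_i(p_i-\ell)^+z_i$ for every $\ell\ge0$. This gives (2c) and reduces (2d) to
$$2\eta-\lambda(y)\le\max\{\zeta,\tfrac12\}.$$

If $\zeta\ge\frac12$, apply the union bound to all facilities but the best one. This gives $\eta\le\zeta+(1-\zeta)(\lambda(y)-\zeta)\le(\zeta+\lambda(y))/2$.

Otherwise, the probabilities of the $K$ open facilities lie in $[0,\frac12]$. The expression $2\eta-\lambda(y)$ is affine in each of them, so it is largest at a vertex of $[0,\frac12]^K$. At a vertex with $k$ nonzero entries it equals $2(1-2^{-k})-k/2\le\frac12$. ∎

**Example 2.3.** The linking inequalities are not implied by the two families of Wang et al. (2025). Let $p=(\frac12,\frac12)$, $y=z=(\frac34,\frac34)$, and $\eta=0.64$. The enhanced outer-approximation inequalities are here tangent planes of $1-2^{-y_1-y_2}$, whose value exceeds $0.646$. The lifted subadditive inequalities with $|\mathcal C|=0,1,2$ have right-hand sides at least $\frac34,\frac{11}{16},\frac34$, respectively. So both families are satisfied, whereas (2d) requires $\eta\le\frac58$.

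From now on, $(y,z,\zeta,\eta)$ is an optimal solution of (LP). The *nearest unit* of a customer is the vector $\bar x$ with $0\le\bar x\le y$ and $|\bar x|=1$ obtained by taking mass from $y$ in non-increasing order of $p_i$. Define
$$\gamma:=\sum_{i\in\mathcal I}\bar x_i\max\{p_i,\tfrac12\}-\rho .$$

**Lemma 2.4.** *Every customer satisfies $\zeta\le\lambda(\bar x)$ and $2\eta\le\lambda(y)+\rho+\gamma$.*

*Proof.* Let $\ell^*$ be the smallest $p_i$ with $\bar x_i>0$. If $p_i>\ell^*$, then $z_i\le y_i=\bar x_i$. Hence, for $\ell\ge\ell^*$,
$$\ell+\sum_i(p_i-\ell)^+z_i\le\sum_i\bar x_i\max\{p_i,\ell\}.$$
Now use (2c) with $\ell=\ell^*$ and (2d) with $\ell=\max\{\ell^*,\frac12\}$. ∎

We will round the two kinds of coverage with the ratios $A(1)$ and $A(\rho)$. These combine to $\alpha(\theta,\rho)$:
$$\sum_{j\in\mathcal J}d_j\big(\theta A(1)\zeta_j+(1-\theta)A(\rho)\eta_j\big)\ \ge\ \alpha(\theta,\rho)L.\tag{3}$$
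Indeed, the difference of the two sides is $\theta(1-\theta)(A(\rho)-A(1))\sum_jd_j(\eta_j-\zeta_j)\ge0$.

## 3 A rounding algorithm based on formulation (LP)

In this section, we first reduce rounding to the choice of a decomposition of $y$ into bundles. We then find such a decomposition by local search and analyze it.

### 3.1 Rounding of bundles

A *bundle* is a vector $b\in\mathbb R_{\ge0}^{\mathcal I}$ with $|b|\le1$. A finite family $\mathcal B$ of bundles, with repetitions allowed, defines a random solution. Independently of the others, each bundle $b$ opens at most one facility, and it does so at location $i$ with probability $b_i$. The expected correlated and independent coverages of customer $j$ are
$$\zeta_j(\mathcal B)=\int_0^1\Big(1-\prod_{b\in\mathcal B}\Big(1-\sum_{i:\,p_{ij}>u}b_i\Big)\Big)du,\qquad \eta_j(\mathcal B)=1-\prod_{b\in\mathcal B}\big(1-\lambda_j(b)\big).\tag{4}$$
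Let $V(\mathcal B):=\sum_jd_j(\theta\zeta_j(\mathcal B)+(1-\theta)\eta_j(\mathcal B))$. The next lemma is an application of pipage rounding, proved in Appendix A.

**Lemma 3.1.** *Given a family $\mathcal B$ of bundles of total mass $K$, a feasible solution of (MPCLP) of value at least $V(\mathcal B)$ can be found in deterministic polynomial time.*

We call $\mathcal B$ a *bundling* of $y$ if $\sum_{b\in\mathcal B}b=y$.

**Lemma 3.2.** *For every bundling $\mathcal B$ of $y$ and every customer,*
$$\zeta(\mathcal B)\ge A(1)\zeta,\qquad \eta(\mathcal B)\ge1-\exp\Big(-\lambda(y)-\frac12\sum_{b\in\mathcal B}\lambda(b)^2\Big)\ge1-e^{-\eta}.$$

*Proof.* Let $m(u):=\sum_{i:\,p_i>u}\bar x_i\le1$. The integrand in (4) is at least $1-e^{-m(u)}\ge A(1)m(u)$, and $\int_0^1m(u)\,du=\lambda(\bar x)\ge\zeta$. The second claim follows from $1-t\le e^{-t-t^2/2}$ on $[0,1]$ and from $\lambda(y)\ge\eta$. ∎

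Thus every bundling gives the ratio $A(\rho)$ to the customers with $\eta\le\rho$. For all the other customers at once, we need $\sum_b\lambda(b)^2$ to be large.

### 3.2 A local search procedure for the bundles

We measure the closeness of two locations, and the potential of a bundling, by
$$F_{ii'}:=\max_{j\in\mathcal J}\,(p_{ij}+p_{i'j}-2\rho)^+\in[0,1],\qquad \Pi(\mathcal B):=\frac12\sum_{b\in\mathcal B}b^\top Fb\in[0,K/2].$$

Let $x\le y$ be a bundle. For $b\in\mathcal B$, put $x^b_i:=b_ix_i/y_i$, with $x_i^b:=0$ if $y_i=0$. Then $x^b\le b$ and $\sum_bx^b=x$. To *extract* $x$ means to replace every $b$ by $b-x^b$ and to add $x$ as a new bundle. The result is again a bundling of $y$.

Each customer proposes one bundle. Let $g_i:=p_i-\rho$ and $\mathcal P:=\{i:g_i>0\}$, and set
$$\delta:=\sum_{i\in\mathcal P}\bar x_i,\qquad E:=\sum_{i\in\mathcal P}g_i\bar x_i,\qquad \tau:=\frac{E}{1+\delta}.$$
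The *test bundle* of the customer is the restriction of $\bar x$ to $\{i:g_i\ge-\tau\}$.

> **Algorithm 1** (with parameter $\epsilon>0$).
>
> 1. Solve (LP) and compute the test bundles.
> 2. Let $\mathcal B$ consist of $K$ copies of $y/K$.
> 3. While extracting some test bundle increases $\Pi(\mathcal B)$ by more than $\epsilon$, extract it.
> 4. Round $\mathcal B$ by Lemma 3.1.

There are at most $K/(2\epsilon)$ extractions. Each adds one bundle and multiplies the existing entries by factors $1-x_i/y_i$ that are fixed after Step 1. Hence the running time is polynomial in the input length, $K$, and $1/\epsilon$.

### 3.3 Analysis of the approximation ratio

Suppose that extracting a customer's test bundle does not pay. Then its pieces already lie in bundles that are close to them, and by (1) those bundles also cover the customer. The next lemma makes this quantitative. For a fixed customer, let
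$$G_{ii'}:=(g_i+g_{i'})^+,\qquad Q(x):=\frac12x^\top Gx-\langle g^-,x\rangle .$$

**Lemma 3.3.** *Extracting a bundle $x\le y$ from a bundling $\mathcal B$ changes the potential by an amount*
$$\Delta\ \ge\ Q(x)-\frac1{4\rho}\sum_{b\in\mathcal B}\lambda(b)^2 .$$

*Proof.* The definition of $F$ and inequality (1) give
$$G_{ii'}\le F_{ii'}\le p_{i'}+g_i^-.\tag{5}$$
Expanding the potential, we obtain
$$\Delta=\frac12\sum_{b\ne b'}(x^b)^\top Fx^{b'}-\sum_b(x^b)^\top F(b-x^b),$$
where the first sum runs over ordered pairs of distinct members of $\mathcal B$.

Let $m_b:=|x^b|$. By (5) and $G_{ii'}\le g_i^++g_{i'}^+$, the first term is at least
$$\frac12x^\top Gx-\frac12\sum_b(x^b)^\top Gx^b\ \ge\ \frac12x^\top Gx-\sum_bm_b\langle g^+,x^b\rangle .$$
For the second term, note that $|b-x^b|\le1-m_b$ and $\lambda(x^b)=\rho m_b+\langle g^+-g^-,x^b\rangle$. So (5) gives
$$\begin{aligned}(x^b)^\top F(b-x^b)&\le m_b\big(\lambda(b)-\lambda(x^b)\big)+(1-m_b)\langle g^-,x^b\rangle\\&=m_b\big(\lambda(b)-\rho m_b\big)-m_b\langle g^+,x^b\rangle+\langle g^-,x^b\rangle .\end{aligned}$$
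When we subtract, the terms with $g^+$ cancel, and $\Delta\ge Q(x)-\sum_bm_b(\lambda(b)-\rho m_b)$. Finally, $m(\lambda-\rho m)\le\lambda^2/(4\rho)$ for all real $m$ and $\lambda$. ∎

Now let $x$ be the test bundle of the customer, and define
$$\Psi:=\lambda(y)+2\rho\,Q(x).$$
By Lemma 3.3, the final bundling of Algorithm 1 satisfies $\lambda(y)+\frac12\sum_b\lambda(b)^2\ge\Psi-2\epsilon$. Since $1-e^{-t}$ is increasing, and is $1$-Lipschitz for $t\ge0$, Lemma 3.2 gives
$$\eta(\mathcal B)\ge1-e^{-\Psi}-2\epsilon .\tag{6}$$
We use the linking inequalities to bound $\Psi$ from below.

**Lemma 3.4.** *The following statements hold for every customer.*

(i) $\Psi\ge\lambda(y)+4E^2$.

(ii) *If $\eta\ge\rho$, then $\Psi\ge\eta+\frac{23}{24}\,\eta(\eta-\rho)$.*

*Proof.* In $x^\top Gx$, drop the pairs with both indices outside $\mathcal P$, and use $G_{ii'}\ge g_i+g_{i'}$ for the others. This gives
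$$Q(x)\ge\delta E+\sum_{i\notin\mathcal P}x_i\big(E-(1+\delta)g_i^-\big)=\delta E+(1+\delta)\sum_{i\notin\mathcal P}\bar x_i(\tau-g_i^-)^+.\tag{7}$$
Since $g_i\le\frac13$, we have $E\le\delta/3$. Hence $2\rho Q(x)\ge\frac43\delta E\ge4E^2$, which proves (i).

For (ii), let $\hat g_i:=\min\{g_i^-,\rho-\frac12\}$, so that $\gamma=E-\sum_{i\notin\mathcal P}\bar x_i\hat g_i$. We have $\tau\le\frac{\delta}{3(1+\delta)}\le\frac16\le\rho-\frac12$, and therefore
$$(\tau-g_i^-)^+=(\tau-\hat g_i)^+\ge\tfrac12(\tau-\hat g_i).$$
Substituting this in (7) yields
$$Q(x)\ge\delta E+\frac{(1-\delta)E}{2}-\frac{1+\delta}{2}\sum_{i\notin\mathcal P}\bar x_i\hat g_i=\frac{1+\delta}{2}\,\gamma .\tag{8}$$

Put $h:=\eta-\rho$ and $t:=2\eta-\lambda(y)-\rho$, so that $\lambda(y)=\eta+h-t$. By (2b), $t\le h\le1-\rho$. By Lemma 2.4, $t\le\gamma\le E\le\delta/3$.

If $t\le0$, then $\Psi\ge\lambda(y)\ge\eta+h$, and we are done. If $t>0$, then (8) gives $2\rho Q(x)\ge\rho(1+3t)t\ge\rho t+2t^2$. Consequently,
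$$\Psi-\eta\ \ge\ \rho h+(1-\rho)(h-t)+2t^2\ \ge\ \rho h+h(h-t)+2t^2\ \ge\ \eta h-\frac{h^2}{8}.$$
Since $\rho\ge\frac23\ge\frac23\eta$, we have $h\le\eta/3$, and (ii) follows. ∎

The exponent required for the ratio $A(\rho)$ is $\psi(\eta):=-\ln(1-A(\rho)\eta)$.

**Lemma 3.5.** *For $0\le\eta\le1$, we have $\psi(\eta)\le\eta+\frac{15}{16}\,\eta(\eta-\rho)^+$.*

*Proof.* The function $\psi(\eta)/\eta$ is a power series with nonnegative coefficients, so it is non-decreasing and convex on $[0,1]$. It equals $1$ at $\eta=\rho$. It therefore suffices to check $\eta=1$, that is,
$$1-A(\rho)\ge\exp\big(-1-\tfrac{15}{16}(1-\rho)\big).$$
On $[\frac23,1]$, the left-hand side is concave in $\rho$ and the right-hand side is convex. They agree at $\rho=1$. At $\rho=\frac23$ their values are $0.2701\ldots$ and $0.2691\ldots$, respectively. ∎

**Theorem 3.6.** *On a metric instance, the final bundling of Algorithm 1 satisfies $\eta_j(\mathcal B)\ge(A(\rho)-3\epsilon)\eta_j$ for every customer $j$. The solution returned has value at least $(\alpha(\theta,\rho)-3\epsilon)L$, and hence at least $(\alpha(\theta,\rho)-3\epsilon)\mathrm{OPT}$.*

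*Proof.* If $\eta\le\rho$, then $\eta(\mathcal B)\ge A(\eta)\eta\ge A(\rho)\eta$ by Lemma 3.2. If $\eta>\rho$, then $\Psi\ge\psi(\eta)$ by Lemmas 3.4 and 3.5. As $\eta\ge\frac23$, inequality (6) gives
$$\eta(\mathcal B)\ge A(\rho)\eta-2\epsilon\ge(A(\rho)-3\epsilon)\eta .$$
The second claim follows from Lemmas 3.1 and 3.2, inequality (3), and Proposition 2.2. ∎

**Remark 3.7.** The proof applies to any instance and any $\rho\in[\frac23,1]$ for which (1) holds. The smallest such $\rho$ can be computed from the probabilities alone. For example, suppose that $\phi$ is convex and non-increasing with $\phi(0)=1$, as for exponential decay. Then $1-\phi$ is subadditive, so (1) holds with $\rho=\frac23$, and we obtain the ratio $\alpha(\theta,\frac23)-\epsilon$. We do not claim that this ratio is optimal for such functions.

## 4 Optimality of the approximation ratio

In this section, we show that $\alpha(\theta,\rho)$ is both the approximation threshold and the worst-case integrality ratio of (LP).

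Consider sets $S_1,\dots,S_m\subseteq U$, an integer $K$, and $v\in(0,1]$. Let $M(v)$ be the MPCLP instance whose locations are the sets and whose customers are the elements. Demands are $1$, and $p_{ij}=v$ if $j\in S_i$ and $p_{ij}=0$ otherwise.

The instance $M(\rho)$ is metric. Put a set at distance $R/3$ from its elements and at distance $R$ from the other elements. Put any two sets, and any two elements, at distance $2R/3$.

For a family $\mathcal F$ of the sets, let $u(\mathcal F)$ be the fraction of $U$ that it leaves uncovered.

**Lemma 4.1.** *Let $0<\epsilon<1$, and suppose that*
$$u(\mathcal F)\ge(1-\epsilon)e^{-|\mathcal F|/K}\qquad\text{whenever }|\mathcal F|\le K.\tag{9}$$
*Then the optimal value of $M(v)$ is at most $(v\,\alpha(\theta,v)+\epsilon)|U|$.*

*Proof.* Fix a feasible solution. By (9), its average correlated coverage is at most $v(1-(1-\epsilon)/e)\le vA(1)+\epsilon$.

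Keep each open facility independently with probability $v$, and let $\mathcal F$ consist of the locations where a facility is kept. Then $\mathbb E|\mathcal F|\le vK$, and the average independent coverage is $1-\mathbb E\,u(\mathcal F)$. By (9) and Jensen's inequality, this is at most $1-(1-\epsilon)e^{-v}\le vA(v)+\epsilon$. ∎

We use the following result of Feige (1998, proof of Theorem 5.3). For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish between these two cases:

- **Yes:** some $K$ of the sets cover $U$.
- **No:** any $K$ of the sets leave at least a $(1-\epsilon)/e$ fraction of $U$ uncovered.

**Theorem 4.2.** *For every $\epsilon>0$, the following tasks are NP-hard, even with unit demands:*

(i) *approximating the metric MPCLP within $\alpha(\theta,\rho)+\epsilon$;*

(ii) *approximating the metric MPCLP with $\mathcal I=\mathcal J$ within $\alpha(\theta,\phi(R/2))+\epsilon$.*

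*Proof.* We may assume that $K\le m$ and that $U$ has a fractional cover of weight $K$. Indeed, the latter can be tested by linear programming and holds in the Yes case. Then, for every subset of $U$, some set covers at least a $1/K$ fraction of it.

Hence any family $\mathcal F$ with $|\mathcal F|\le K$ extends greedily to at most $K$ sets whose uncovered fraction is at most $u(\mathcal F)e^{-1+|\mathcal F|/K}$. In the No case this implies (9), so Lemma 4.1 applies. In the Yes case, $M(v)$ has value at least $v|U|$. Taking $v=\rho$ and rescaling $\epsilon$ proves (i).

For (ii), replicate all elements equally often so that $m+K\le\epsilon|U|$. Let $\mathcal I=\mathcal J$ consist of all sets and all elements. Put a set at distance $R/2$ from its elements, and put all other pairs of distinct points at distance $R$. This is a metric.

A facility at an element covers no other element. Thus the optimal value is at least that of $M(\phi(R/2))$ and exceeds it by at most $m+K$. Since $\phi(R/2)\ge\frac12$, the claim follows after rescaling $\epsilon$. ∎

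**Proposition 4.3.** *The infimum of $\mathrm{OPT}/L$ over metric instances with $L>0$ equals $\alpha(\theta,\rho)$.*

*Proof.* Letting $\epsilon\to0$ in Theorem 3.6 gives $\mathrm{OPT}\ge\alpha(\theta,\rho)L$.

Conversely, let $U$ consist of the $K$-subsets of $\{1,\dots,K^2\}$, and let $S_i$ consist of those containing $i$. For $M(\rho)$, the point $y_i=z_i=1/K$, $\zeta_j=\eta_j=\rho$ is feasible in (LP), so $L\ge\rho|U|$. For $K\ge3$ and $|\mathcal F|\le K$,
$$u(\mathcal F)=\prod_{a=0}^{|\mathcal F|-1}\Big(1-\frac{K}{K^2-a}\Big)\ge\Big(1-\frac1{K-1}\Big)^{|\mathcal F|}.$$
For any fixed $\epsilon$, this gives (9) when $K$ is large, and Lemma 4.1 completes the proof. ∎

## 5 Customers as potential facility locations

In the benchmark instances, every node is both a customer and a potential facility location (Álvarez-Miranda and Sinnl, 2019). In this section, we show that the ratio of Theorem 3.6 can then be improved. Until Theorem 5.3, we assume that $\mathcal J\subseteq\mathcal I$, $\theta<1$, and $\phi(R/2)<1$.

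### 5.1 Critical customers

By concavity, $\rho\ge\frac13+\frac23\phi(R/2)>\phi(R/2)$. Since $\phi$ is continuous on $(0,R)$, there is $D_0<R/2$ with $\phi(D_0)<\rho$. Fix the positive constants
$$\sigma:=\min\{\rho-\phi(D_0),\tfrac16\},\qquad \beta:=\phi(2D_0),\qquad C:=\frac{8e}{(1-\theta)\beta},$$
$$c_1:=\frac{1-\theta}{4096\,e\,C^2},\qquad \xi:=\min\Big\{\frac{c_1}{8},\frac{\sigma^2}{32}\Big\}.$$

Let $N_j:=\{i:p_{ij}>\rho-\sigma\}$. Every $i\in N_j$ satisfies $p_{ij}>\frac12$ and $D_{ij}<D_0$. We call customer $j$ *critical* if $|\eta_j-\rho|\le\xi$ and at least half of the mass of its nearest unit lies in $N_j$.

The analysis of Section 3 has slack for all other customers, as the next lemma states. Its proof is in Appendix B.

**Lemma 5.1.** *There is a constant $c_0>0$ such that, for all sufficiently small $\epsilon$, the final bundling of Algorithm 1 satisfies $\eta_j(\mathcal B)\ge(A(\rho)+c_0)\eta_j$ for every non-critical customer $j$.*

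### 5.2 An improved rounding procedure

Let $\mathcal T$ be the set of critical customers, and define
$$W:=\sum_{j\in\mathcal T}d_j,\qquad H:=\sum_{j\in\mathcal J}d_j\eta_j,\qquad V_0:=\theta A(1)\sum_{j\in\mathcal J}d_j\zeta_j+(1-\theta)\sum_{j\in\mathcal T}d_j(1-e^{-\eta_j}).$$
Note that $V_0\le L\le H$. We show that either a few facilities at customers reach much of the critical demand, or the nearest units overlap enough to form good bundles.

**Lemma 5.2.** *If $K\ge2C$ and $0<H\le2W$, then one can find in polynomial time a family $\mathcal B'$ of bundles of total mass $K$ with $V(\mathcal B')\ge V_0+c_1W$.*

*Proof.* Call $j,j'\in\mathcal T$ *neighbors* if $N_j\cap N_{j'}\ne\varnothing$. Every critical customer is its own neighbor. A facility at a customer covers each of its neighbors with probability at least $\beta$.

Start with $\mathcal T':=\mathcal T$. While $\mathcal T'$ has demand above $W/2$, look for $j\in\mathcal T'$ whose neighbors in $\mathcal T'$ have total demand above $CW/K$. If there is one, select it and delete these neighbors from $\mathcal T'$. If there is none, stop. The number $k$ of selected customers satisfies $k\le K/(2C)+1\le K/C$.

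*Case 1: the final set $\mathcal T'$ has demand at most $W/2$.* Let $\mathcal B'$ consist of the unit vectors of the selected customers and $K-k$ copies of $y/K$. Put $t:=1-k/K\ge1-1/C$. The proof of Lemma 3.2, applied to $ty$ and $t\bar x$, gives
$$\zeta_j(\mathcal B')\ge tA(1)\zeta_j,\qquad \eta_j(\mathcal B')\ge1-e^{-t\eta_j}\ge t(1-e^{-\eta_j}).$$
For a deleted customer, the second bound increases by $\beta e^{-t\eta_j}\ge\beta/e$. Since $V_0\le2W$,
$$V(\mathcal B')\ge tV_0+\frac{(1-\theta)\beta W}{2e}\ge V_0-\frac{2W}{C}+\frac{4W}{C}\ge V_0+c_1W .$$

*Case 2: the final set $\mathcal T'$ has demand above $W/2$.* In this case, all customer indices range over $\mathcal T'$. Let $v^j$ be the restriction of the nearest unit of $j$ to $N_j$, so that $\frac12\le|v^j|\le1$. Define the overlaps
$$O_{jj'}:=\sum_{i:\,y_i>0}\frac{v_i^jv_i^{j'}}{y_i}.$$
By the Cauchy–Schwarz inequality and $|y|=K$,
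$$\sum_{j,j'}d_jd_{j'}O_{jj'}=\sum_{i:\,y_i>0}\frac{\big(\sum_jd_jv_i^j\big)^2}{y_i}\ge\frac{W^2}{16K}.$$
Only neighbors have positive overlap, and the sum of $d_jd_{j'}$ over ordered pairs of neighbors is at most $CW^2/K$. Put $w_{j'}:=\sum_jd_jO_{jj'}^2$. A second application of Cauchy–Schwarz gives
$$\sum_{j'}d_{j'}w_{j'}\ge\frac{W^2}{256\,CK}.$$

Build a set $\mathcal S$ by repeatedly choosing a remaining customer of $\mathcal T'$ with the largest $w_{j'}$ and discarding its neighbors. Each choice discards demand at most $CW/K$, and no discarded customer has a larger $w$. Therefore
$$\sum_{j'\in\mathcal S}w_{j'}\ge\frac{W}{256\,C^2}.$$
The bundles $v^{j'}$ with $j'\in\mathcal S$ have disjoint supports, so their sum is at most $y$. Complete them to a bundling $\mathcal B'$ of $y$ by splitting the remainder into $K$ equal parts.

We have $\lambda_j(v^{j'})\ge O_{jj'}/2$, because $v^j\le y$ and $p_{ij}>\frac12$ on the support of $v^j$. Also, $\sum_{j'\in\mathcal S}O_{jj'}\le|v^j|\le1$. Thus $\kappa_j:=\frac18\sum_{j'\in\mathcal S}O_{jj'}^2\le\frac18$, and Lemma 3.2 gives
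$$\eta_j(\mathcal B')\ge1-e^{-\eta_j-\kappa_j}\ge1-e^{-\eta_j}+\frac{\kappa_j}{2e}.$$
Finally, $\sum_jd_j\kappa_j=\frac18\sum_{j'\in\mathcal S}w_{j'}\ge W/(2048C^2)$. Using Lemma 3.2 for all remaining terms of $V(\mathcal B')$, we conclude that $V(\mathcal B')\ge V_0+c_1W$. ∎

**Theorem 5.3.** *Consider metric instances with $\mathcal J\subseteq\mathcal I$.*

(i) *If $\theta<1$ and $\phi(R/2)<1$, then a deterministic polynomial-time algorithm achieves the ratio $\alpha(\theta,\rho)+c$ for some constant $c=c(\theta,\phi)>0$.*

(ii) *Otherwise, achieving the ratio $1-1/e+\epsilon$ is NP-hard for every $\epsilon>0$.*

*Proof.* Statement (ii) follows from Theorem 4.2(ii). For (i), instances with $K<2C$ are solved by enumeration, so assume $K\ge2C$. We have $H\ge L\ge\mathrm{OPT}>0$.

Suppose first that $\sum_{j\notin\mathcal T}d_j\eta_j\ge\xi H$. Run Algorithm 1 with a sufficiently small constant $\epsilon\le c_0\xi/6$. By Theorem 3.6, Lemma 5.1, and (3),
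$$V(\mathcal B)\ge\alpha(\theta,\rho)L+\tfrac12(1-\theta)c_0\xi H .$$

Otherwise, $W\ge\sum_{j\in\mathcal T}d_j\eta_j\ge(1-\xi)H\ge H/2$, so Lemma 5.2 applies. Critical customers satisfy $1-e^{-\eta_j}=A(\eta_j)\eta_j\ge(A(\rho)-\xi)\eta_j$. By (3), this gives $V_0\ge\alpha(\theta,\rho)L-2\xi H$. Hence
$$V(\mathcal B')\ge\alpha(\theta,\rho)L+\big(\tfrac12c_1-2\xi\big)H\ge\alpha(\theta,\rho)L+\tfrac14c_1H .$$
In both cases, Lemma 3.1 completes the proof. ∎

Table 1 evaluates the bounds for linear decay. Its last two rows use the coverage distances of the benchmark. For $\theta>0$, each number $a$ becomes $\theta(1-1/e)+(1-\theta)a$.

**Table 1.** Bounds for linear decay and $\theta=0$, assuming P ≠ NP. For $\mathcal J\subseteq\mathcal I$, the threshold is strictly above the second column and at most the third.

| $(r,R)$ | Exact threshold for general $\mathcal I,\mathcal J$ | Upper bound for $\mathcal J\subseteq\mathcal I$ |
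|---|---|---|
| $(0,R)$ | $A(2/3)\approx0.7299$ | $A(1/2)\approx0.7869$ |
| $(5,20)$ | $A(8/9)\approx0.6625$ | $A(2/3)\approx0.7299$ |
| $(10,25)$ | $A(1)\approx0.6321$ | $A(5/6)\approx0.6785$ |

## 6 Conclusions

We have determined the approximation threshold of the metric MPCLP for every $\theta$ and every concave decay function. It depends on the decay only through the coverage probability at distance $R/3$, and a compact LP relaxation with linking inequalities attains it. When facilities can be opened at the customers, the probability at distance $R/2$ decides whether $1-1/e$ can be beaten for $\theta<1$.

The constant in Theorem 5.3(i) is very small, and the exact threshold in that case remains open. We have also not determined the worst-case ratio of the relaxation of Wang et al. (2025), nor tested the linking inequalities within branch-and-cut.

## A Proof of Lemma 3.1

Discard the zero bundles. For $a\in[0,1]^{\mathcal B}$, let $\hat V(a)$ be the value of $V$ on the family $\{a_b\,b/|b|:b\in\mathcal B\}$. The integrand in (4) is piecewise constant with at most $|\mathcal I|+1$ pieces. So $\hat V$ is a nonnegative combination of polynomially many terms
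$$1-\prod_{b\in\mathcal B}(1-q_ba_b),\qquad q_b\in[0,1].$$
Each term is convex along any direction that raises one coordinate of $a$ and lowers another by the same amount.

Start from $a_b=|b|$. The coordinates sum to the integer $K$, so if one is fractional, then at least two are. Move these two in opposite directions to the better endpoint of the feasible segment. This does not decrease $\hat V$, and it makes another coordinate integral. At the end, we have $K$ bundles of mass $1$.

For a bundle $b$ of mass $1$, the value of $V$ is the $b$-weighted average of the values obtained by replacing $b$ with a unit vector. Replace the bundles one at a time by the best unit vector. This opens exactly $K$ facilities and does not decrease $V$. ∎

## B Proof of Lemma 5.1

Fix a non-critical customer. If $\eta<\rho-\xi$, then Lemma 3.2 gives $\eta(\mathcal B)\ge A(\rho-\xi)\eta$, and $A(\rho-\xi)>A(\rho)$. For $\eta\ge\rho-\xi$, we claim that
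$$\Psi\ge\psi(\eta)+\xi/96.\tag{10}$$

If $\eta>\rho+\xi$, then Lemmas 3.4(ii) and 3.5 give $\Psi-\psi(\eta)\ge\eta(\eta-\rho)/48\ge\xi/96$.

Now suppose that $|\eta-\rho|\le\xi$. Lemma 3.5 gives $\psi(\eta)\le\eta+\xi$. Since the customer is not critical, more than half of the mass of $\bar x$ lies on locations with $\max\{p_i,\frac12\}\le\rho-\sigma$. Hence $\gamma\le E-\sigma/2$. There are two cases.

(i) If $E\le\sigma/8$, then Lemmas 3.4(i) and 2.4 give
$$\Psi\ge\lambda(y)\ge2\eta-\rho-\gamma\ge\eta-\xi+3\sigma/8\ge\eta+2\xi .$$

(ii) If $E>\sigma/8$, then Lemma 3.4(i) gives $\Psi\ge\eta+\sigma^2/16\ge\eta+2\xi$.

This proves (10). Since $e^{-\psi(\eta)}\ge1-A(\frac23)>\frac14$, inequalities (6) and (10) yield
$$\eta(\mathcal B)\ge A(\rho)\eta+\tfrac14\big(1-e^{-\xi/96}\big)-2\epsilon .$$
As $\eta\le1$, the lemma holds with
$$c_0:=\min\Big\{A(\rho-\xi)-A(\rho),\ \tfrac18\big(1-e^{-\xi/96}\big)\Big\}$$
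for every $\epsilon\le c_0/2$. ∎
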